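# The Exact Cost of Monotonicity-Preserving Smoothing of Neural Networks with Applications to Certification and Look-Up Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LipVor algorithm certifies partial monotonicity of models with Lipschitz partial derivatives, so a ReLU network must first be replaced by a smooth surrogate. However, the usual SoftPlus substitution can destroy the property being certified. This paper determines what it costs to smooth a black-box model of $n$ inputs while keeping each of its partial monotonicities. Among surrogates formed by averaging values of the model, a $C^k$ surrogate, $k\ge1$, requires exactly $\binom n0+\binom n1+\dots+\binom n{k+1}$ evaluations per prediction in the worst case, however fine the accuracy. In particular, the smoothness that LipVor needs costs $1+n(n+1)/2$ evaluations, and infinite smoothness costs $2^n$. The upper bound comes from an explicit rounding scheme. The lower bound follows from a sharp geometric theorem on the support of the mixed derivative $\partial_1\cdots\partial_n$ of a $C^k$ function. The same formula gives the optimal trade-off between smoothness and sparsity for monotone look-up tables, from simplex to multilinear interpolation.

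## I. Introduction

In applications such as credit scoring, a model must often be monotonic in some of its inputs. Polo-Molina, Alfaya and Portela [1] certify this property by proving that a partial derivative is positive. Their algorithm, LipVor, needs the derivative to be Lipschitz. For ReLU networks, which can otherwise be checked by mixed integer programming when the weights are available [2], they suggest passing to a smooth surrogate such as SoftPlus [1, Sec. III-A].

However, this step can change the answer. The network

$$\mathrm{ReLU}(2y)-2\,\mathrm{ReLU}(y)+\tfrac15\big(\mathrm{ReLU}(y)-\mathrm{ReLU}(-y)\big)$$

computes the increasing function $y/5$. If ReLU is replaced by $\beta^{-1}\ln(1+e^{\beta y})$, the slope at $y=-(\ln 3)/\beta$ is $-1/10$, however large $\beta$ is. Convolution with a smooth nonnegative kernel has no such defect, but it reads infinitely many values of the model. This raises the question studied here: *how many evaluations of a model are needed to compute one value of a smooth surrogate that keeps all its partial monotonicities?*

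The closest earlier work concerns look-up tables. Gupta et al. [3] use two rules that preserve monotonicity in each input. Multilinear interpolation [4] is smooth inside a cell and reads $2^n$ values. Simplex interpolation, or the Lovász extension [5], reads $n+1$ values and is not differentiable. Both are expectations under a random rounding of the input, and other roundings have been considered in [6], [7]. Moreover, box splines [8] gain smoothness by averaging along a few additional directions, which already gives a polynomial cost for each fixed order of smoothness. Our construction combines these two ideas. To our knowledge, neither the optimal cost nor any superlinear lower bound was known, even for $C^1$ surrogates.

On the other hand, deterministic smoothing has been studied in optimization, where the surrogate must not create spurious approximate stationary points. Jordan et al. [9] ruled out a dimension-free cost under that requirement, and Kornowski [10] showed that the cost is exponential. Partial monotonicity behaves differently. We show that its cost is polynomial for each fixed smoothness, and we determine it exactly in every dimension. The main contribution is the lower bound, which assumes no grid, no translation invariance and no particular form of the weights.

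Section II states the main result and gives the optimal scheme. Section III presents the lower bound. Section IV connects the scheme with LipVor, Section V gives computational details and an example, and Section VI concludes. The longer proofs are in the appendices.

## II. Smooth Surrogates That Preserve Partial Monotonicity

### A. Smoothing Schemes

Let $\Omega=[0,1]^n$, $[n]=\{1,\dots,n\}$ and

$$\Phi_d(n)=\sum_{j=0}^{d}\binom nj .$$

Lipschitz constants refer to the Euclidean norm. We identify ReLU networks with continuous piecewise linear functions [11].

**Definition II.1.** A *scheme* assigns to each $x\in\Omega$ a finitely supported probability measure $\mu_x$ on $\Omega$. The surrogate of a model $g$ is $Tg(x)=\int g\,d\mu_x$, and the *cost* of the scheme is $\sup_x|\operatorname{supp}\mu_x|$. The scheme is *$(k,\eta)$-admissible* if every ReLU network $g$ satisfies:

- **(A1)** $Tg\in C^k(\Omega)$.
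- **(A2)** $|Tg-g|\le\eta\operatorname{Lip}(g)$ on $\Omega$.
- **(A3)** For each $r\in[n]$, if $g$ is nondecreasing in $x_r$, then so is $Tg$.

Applying (A3) to $-g$ shows that nonincreasing relations are preserved too. Consequently, an input ignored by $g$ is ignored by $Tg$.

Both the evaluation points and their weights may depend on $x$ in any way. Adaptive deterministic queries would add nothing for a positive linear operator $T$. Indeed, a model that vanishes at the points queried for the zero model has surrogate value zero, so by linearity these points determine $Tg(x)$ for every $g$.

**Theorem II.1.** *For all $n\ge1$, $k\ge1$ and $0<\eta<1/4$, the minimum cost of a $(k,\eta)$-admissible scheme is exactly $\Phi_{k+1}(n)$.*

The theorem follows from Theorems II.2 and III.2 below. Its cost comes from asking for smoothness and monotonicity together. Without (A1), the identity has cost $1$. Without (A3), cost $n+1$ suffices for $C^\infty$ surrogates: take a smooth partition of unity subordinate to the open vertex stars of a fine triangulation.

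### B. Rounding with Low-Dimensional Noise

Simplex interpolation rounds all coordinates using one random number, whereas multilinear interpolation uses $n$ independent ones. We use $d=k+1$.

Let $k\ge0$. Fix unit vectors $a_1,\dots,a_n\in\mathbb R^d$, any $\min(n,d)$ of which are linearly independent. For instance, normalize the vectors $(1,i,\dots,i^k)$. Let $D=\{u\in\mathbb R^d:\|u\|<1/2\}$, and let $p$ be the probability density that is proportional to $(1-4\|u\|^2)^k$ on $D$ and zero elsewhere. For a grid of step $h=1/N$, with $N$ a positive integer, define

$$Y_i(x,u)=h\Big\lfloor \frac{x_i}{h}+\frac12+a_i\cdot u\Big\rfloor,\qquad T_{k,h}g(x)=\int_D g(Y(x,u))\,p(u)\,du. \tag{1}$$

**Theorem II.2.** *For every function $g:\Omega\to\mathbb R$:*

1. *$T_{k,h}g(x)$ is an average of at most $\Phi_{k+1}(n)$ values of $g$, taken at vertices common to all grid cells that contain $x$.*
2. *$T_{k,h}g=g$ on the grid. If $g$ is Lipschitz, then $|T_{k,h}g-g|\le\sqrt n\,h\operatorname{Lip}(g)$.*
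3. *$T_{k,h}g$ is nondecreasing in $x_r$ if and only if the restriction of $g$ to the grid is.*
4. *$T_{k,h}g\in C^{k,1}(\Omega)$, that is, its derivatives of order $k$ are Lipschitz.*

*Proof.* Let $t_i$ be the fractional part of $x_i/h$. Since $|a_i\cdot u|<1/2$, the number $Y_i$ is $x_i$ rounded down or up to the grid, and grid coordinates are left unchanged. This gives part 2.

The coordinate is rounded up exactly when $a_i\cdot u\ge\frac12-t_i$. Hence $Y(x,\cdot)$ is constant on each region of an arrangement of $n$ hyperplanes in $\mathbb R^d$. Such an arrangement has at most $\Phi_d(n)$ regions [12], which gives part 1.

For fixed $u$, increasing $x_r$ cannot decrease $Y_r$ and changes no other coordinate of $Y$. Together with part 2, this gives part 3. Part 4 is proved in Appendix A. ∎

Taking $h\le\eta/\sqrt n$ proves the upper bound in Theorem II.1.

## III. Optimality of the Number of Evaluations

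### A. The Support of the Mixed Derivative

A general scheme need not come from a random rounding, so there is no arrangement whose regions can be counted. We recover a substitute from the surrogate itself.

A *box* is a product of nondegenerate compact intervals. For a box $B$, let $\Delta_BG$ be the alternating sum of $G$ over the vertices of $B$, with a plus sign at the upper corner. This quantity is additive under subdivision of $B$, and it vanishes if $G$ ignores one of its variables.

For a continuous function $G$ on an open set $V$, let $K(G)$ be the set of points of $V$ all of whose neighborhoods contain a box $B$ with $\Delta_BG\neq0$. This relatively closed set is the support of the distribution $\partial_1\cdots\partial_nG$. For $c\in\{\pm1\}^n$, we write $\operatorname{sgn}y=c$ when $c_iy_i>0$ for all $i$.

**Theorem III.1.** *Let $k\ge0$, let $V\subset\mathbb R^n$ be open, and let $G\in C^k(V)$ satisfy $K(G)\ne\emptyset$. Then there is an $x\in V$ such that $K(G)$ meets at least $\Phi_{k+1}(n)$ of the $2^n$ open orthants with apex $x$.*

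Thus $K(G)$, which may be very irregular, meets as many orthants as a generic affine subspace of dimension $k+1$. Appendix B contains the proof.

### B. From Orthants to Evaluations

Suppose that the evaluation points are divided into $2^n$ classes by one threshold in each coordinate, and let $F_c(x)$ be the weight of class $c$. Since ignored inputs remain ignored, all the $F_c$ have the same mixed derivative up to sign. Since monotonicity is preserved, a zero of $F_c$ at $x$ forces $F_c$ to vanish on a whole orthant with apex $x$. Therefore, each orthant that meets the support of the mixed derivative forces one evaluation. Appendix C makes this argument precise and proves the following statement.

**Theorem III.2.** *Let $k\ge1$ and consider a $(k,\eta)$-admissible scheme of finite cost. Every axis-parallel cube in $\Omega$ of side greater than $4\eta$ contains a nonempty open set on which $|\operatorname{supp}\mu_x|\ge\Phi_{k+1}(n)$.*

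For look-up tables the evaluation points are fixed, and the result includes $k=0$.

**Corollary III.3.** *Let $k\ge0$. Consider rules $\sum_{v\in\{0,1\}^n}w_v(x)g(v)$ with nonnegative weights $w_v\in C^k(\Omega)$ that sum to one and satisfy $w_v(v)=1$. Among the rules that preserve monotonicity in each input, the smallest possible value of $\max_x|\{v:w_v(x)\ne0\}|$ is $\Phi_{k+1}(n)$.*

Hence simplex interpolation is optimal among continuous rules, and every $C^{n-1}$ rule must somewhere read the whole table.

Condition (A3) concerns every input separately. If it is required only for $m$ designated inputs, the minimum cost lies between $\Phi_{k+1}(m)$ and $(n-m+1)\Phi_{k+1}(m)$. For the lower bound, use models that depend only on those inputs and freeze the others. For the upper bound, combine (1) with a smooth partition of unity in the remaining inputs.

## IV. Extension: Certifying the Surrogate with LipVor

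Given a function $f$, a Lipschitz bound for it and $\varepsilon>0$, LipVor terminates with either a proof that $f>0$ on $\Omega$ or a point where $f<\varepsilon$ [1, Sec. II]. Applying it to a partial derivative of the surrogate therefore requires an explicit constant. In this section we take

$$k=1,\qquad a_i=\Big(\cos\frac{\pi i}{n},\ \sin\frac{\pi i}{n}\Big),\qquad p(u)=\frac8\pi\,(1-4\|u\|^2)_+ . \tag{2}$$

**Proposition IV.1.** *If $g$ is $M_r$-Lipschitz in $x_r$, then*

$$\operatorname{Lip}(\partial_rT_{1,h}g)\le \frac{11\,M_r\,n(1+\ln n)}{h}.$$

The proof is in Appendix D.

Rounding can flatten a positive slope, whereas LipVor needs a margin. The margin can be kept without further evaluations of $g$. Let $I$ be the set of inputs to be certified, all increasing after a reflection, and put

$$\ell(x)=\varepsilon\sum_{r\in I}x_r,\qquad \tilde g=\ell+T_{1,h}(g-\ell).$$

Then $\tilde g=g$ on the grid and $|\tilde g-g|\le\sqrt n\,h\operatorname{Lip}(g-\ell)$.

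**Corollary IV.2.** *Let $r\in I$ and run LipVor on $\partial_r\tilde g$ with the bound $11(M_r+\varepsilon)n(1+\ln n)/h$. If it certifies positivity, then $\tilde g$ is strictly increasing in $x_r$ on $\Omega$, and so is $g$ on the grid. If it returns a point $x$, then every grid cell containing $x$ has an edge $[z,z+he_r]$ with $g(z+he_r)-g(z)<\varepsilon h$.*

*Proof.* The bound is valid by Proposition IV.1, and the first claim follows because $\tilde g$ interpolates $g$. If a cell has no such edge, then $g-\ell$ is nondecreasing in $x_r$ on its vertices. By (1), $T_{1,h}(g-\ell)$ is nondecreasing in $x_r$ on that cell. Hence $\partial_r\tilde g\ge\varepsilon$ there, and the cell cannot contain $x$. ∎

Consequently, in contrast with the SoftPlus example, every counter-example reveals a violation of the margin by the original model.

## V. Computational Details and a Worked Example

For the choice (2), the surrogate is evaluated as follows.

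> **Algorithm 1: Evaluation of $T_{1,h}g(x)$**
>
> 1. Compute the fractional parts $t_i$ of $x_i/h$.
> 2. Cut the disc $D$ by the $n$ lines $a_i\cdot u=\frac12-t_i$.
> 3. For each region $R$, compute $w_R=\int_Rp$ and the grid point $z_R=Y(x,u)$, where $u\in R$.
> 4. Return $\sum_Rw_R\,g(z_R)$.

The arrangement can be built in $O(n^2)$ operations [13]. Each weight is the integral of a quadratic over a region bounded by segments and circular arcs, so Green's theorem gives it in closed form.

As an example, let $n=3$ and $h=1$. At the center of the cube, the lines cut $D$ into six sectors of weight $1/6$. Since $a_2=a_1+a_3$, the vertex $(1,0,1)$ can be read only if $x_1-x_2+x_3>1/2$, and $(0,1,0)$ only under the opposite inequality. Thus at most seven vertices are read. Near the center, the seventh weight is the mass of a small triangle, which vanishes quadratically at the plane $x_1-x_2+x_3=1/2$. This weight is $C^1$ but not $C^2$, in agreement with Corollary III.3.

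Table I lists some optimal costs. Its first two rows have the dimensions of the ESL and AutoMPG case studies in [1].

**Table I.** Minimum number of evaluations per prediction.

| $n$ | $C^1$ | $C^2$ | $C^\infty$ |
|---|---|---|---|
| 4 | 11 | 15 | 16 |
| 7 | 29 | 64 | 128 |
| 20 | 211 | 1,351 | 1,048,576 |

The last column is attained by rounding the coordinates independently, with probabilities given by a $C^\infty$ nondecreasing step function.

## VI. Conclusions

Smoothing a black-box model to class $C^k$ by averaging, while keeping each partial monotonicity, costs exactly $\Phi_{k+1}(n)$ evaluations. For fixed $k$, each further derivative multiplies the cost by a factor of order $n$. The optimal $C^1$ scheme also supplies the Lipschitz derivatives that LipVor requires.

These results concern the cost of one value of the surrogate. The number of values needed to certify the whole domain may still be exponential in $n$. Besides, the lower bound does not cover surrogates that depend nonlinearly on the model or inspect its weights, and the scheme (1) does not preserve convexity. We leave those cases open.

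## Appendix A. Proof of Theorem II.2, Part 4

The argument adapts the usual proof of smoothness for box splines [8]. Let $A$ be the matrix with rows $a_i$. For $s\in\mathbb R^n$, put $\gamma(s)=g(h\,m(s))$, where $m_i(s)$ is $\lfloor s_i+\frac12\rfloor$ clipped to $[0,N]$. This function takes finitely many values. For a bounded measurable $\phi$ that vanishes outside $D$, define

$$\Gamma_\phi(s)=\int\gamma(s+Au)\,\phi(u)\,du .$$

Then $T_{k,h}g(x)=\Gamma_p(x/h)$, and $\Gamma_\phi$ is continuous by dominated convergence. Derivatives below are distributional, and $\partial_S=\prod_{i\in S}\partial_i$.

*Derivatives in distinct variables.* Let $|S|\le d$, and let $\Delta_S^t$ be the mixed forward difference of step $t\in(0,1)$ in the variables of $S$. The value $\Delta_S^t\gamma(s+Au)$ is zero unless, for every $i\in S$, the interval

$$(s_i+a_i\cdot u,\ s_i+a_i\cdot u+t]$$

contains a point of $\mathbb Z+\frac12$. For $u\in D$, this confines each $a_i\cdot u$ to a set of length $t$. The vectors $a_i$, $i\in S$, are independent, so these $u$ form a set of volume $O(t^{|S|})$, uniformly in $s$. Hence $t^{-|S|}\Delta_S^t\Gamma_\phi$ is uniformly bounded, and $\partial_S\Gamma_\phi\in L^\infty$.

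*Repeated derivatives.* For $w\in\mathbb R^d$ we have $\Gamma_\phi(s+tAw)=\int\gamma(s+Au)\phi(u-tw)\,du$. If $\phi$ is Lipschitz, differentiating in $t$ gives

$$\sum_{j=1}^n(a_j\cdot w)\,\partial_j\Gamma_\phi=-\Gamma_{\partial_w\phi}. \tag{3}$$

Let $\alpha$ be a multi-index with $|\alpha|\le d$ and support $S$, and call $b=|\alpha|-|S|$ its excess. We show by induction on $b$ that $\partial^\alpha\Gamma_\phi\in L^\infty$ whenever $\phi\in W^{b,\infty}(\mathbb R^d)$ vanishes outside $D$. The case $b=0$ was proved above.

If $b>0$, choose $i$ with $\alpha_i\ge2$. Choose $w$ with $a_i\cdot w=1$ and $a_j\cdot w=0$ for $j\in S\setminus\{i\}$. By (3),

$$\partial^\alpha\Gamma_\phi=-\partial^{\alpha-e_i}\Gamma_{\partial_w\phi}-\sum_{j\notin S}(a_j\cdot w)\,\partial^{\alpha-e_i+e_j}\Gamma_\phi .$$

Every multi-index on the right has excess $b-1$, which completes the induction.

The excess is at most $k$, and $p\in W^{k,\infty}(\mathbb R^d)$. Therefore $\Gamma_p\in W^{k+1,\infty}(\mathbb R^n)$. Being continuous, it is of class $C^{k,1}$. ∎

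## Appendix B. Proof of Theorem III.1

An *$S$-face* of $\{\pm1\}^m$ is a set obtained by fixing the coordinates outside $S$ and letting those in $S$ vary freely. We use the reverse Sauer inequality [14] and include its short proof.

**Lemma B.1.** *A set $E\subset\{\pm1\}^m$ has at least as many elements as there are sets $S$ for which it contains an $S$-face.*

*Proof.* The case $m=0$ is clear. Let $E_+,E_-\subset\{\pm1\}^{m-1}$ be the sections of $E$ in the last coordinate, so that $|E|=|E_+\cup E_-|+|E_+\cap E_-|$. An $S$-face of $E$ gives an $S$-face of the union if $m\notin S$, and an $(S\setminus\{m\})$-face of the intersection if $m\in S$. Apply induction to both sets. ∎

*Proof of Theorem III.1.* Write $K=K(G)$. If $\Delta_BG\neq0$, repeated bisection gives nested boxes with nonzero alternating sum that shrink to a point. Hence

$$\Delta_BG\ne0\quad\Longrightarrow\quad B\cap K\ne\emptyset. \tag{4}$$

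**Step 1: A stable set of sign patterns.** For an open $W\subset V$ that meets $K$, let

$$\Sigma(W)=\{c\in\{\pm1\}^n:\ \operatorname{sgn}(\theta-\theta')=c\text{ for some }\theta,\theta'\in K\cap W\}.$$

Choose such a set $W_0$ for which $\Sigma=\Sigma(W_0)$ has minimum size. Then $\Sigma(W)=\Sigma$ for every open $W\subset W_0$ that meets $K$. Moreover, $\Sigma=-\Sigma$.

**Step 2: $\Sigma$ contains an $S$-face whenever $|S|\le k$ and $S\ne[n]$.** Let $R=[n]\setminus S$, and take a box $B=B_S\times B_R\subset W_0$ with $\Delta_BG\ne0$. Since $\partial_SG$ is continuous, all boxes $P\subset B_S$ and $C\subset B_R$ satisfy

$$\Delta_{P\times C}G=\int_P\Delta_C\,\partial_SG(b,\cdot)\,db. \tag{5}$$

When $S=\emptyset$, the variable $b$ and the integral are omitted. By (5), there is an interior point $b_0$ of $B_S$ such that the continuous function $H=\partial_SG(b_0,\cdot)$ has $\Delta_{B_R}H\ne0$.

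By bisection, some $\xi\in B_R$ lies in arbitrarily small boxes $C\subset B_R$ with $\Delta_CH\ne0$. Cut $B_R$ along the coordinate hyperplanes through $\xi$. One of the pieces has nonzero alternating sum. By continuity, so does a slightly smaller box $C'$ in its interior, and $C'$ misses those hyperplanes. Taking $C$ small enough, we obtain a fixed $c_R\in\{\pm1\}^R$ with

$$\Delta_CH\ne0,\qquad\Delta_{C'}H\ne0,\qquad\operatorname{sgn}(y-y')=c_R\quad\text{for all }y\in C,\ y'\in C'.$$

The functions $b\mapsto\Delta_C\partial_SG(b,\cdot)$ and $b\mapsto\Delta_{C'}\partial_SG(b,\cdot)$ keep their signs on a neighborhood of $b_0$ in $B_S$. By (4) and (5), both $P\times C$ and $P'\times C'$ meet $K$ for all boxes $P,P'$ in that neighborhood. Given any $c_S\in\{\pm1\}^S$, we can place $P$ and $P'$ so that $\operatorname{sgn}(b-b')=c_S$ for all $b\in P$ and $b'\in P'$. Thus $(c_S,c_R)\in\Sigma$ for every $c_S$.

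**Step 3: Counting prefixes.** For $m\in[n]$, let

$$E_m=\{(c_1,\dots,c_m):\ c\in\Sigma,\ c_m=-1\}.$$

Let $S\subset[m-1]$ with $|S|\le k$. Coordinate $m$ is constant on the $S$-face found in Step 2. Since $\Sigma=-\Sigma$, we may take that constant to be $-1$. Hence $E_m$ contains an $S$-face, and Lemma B.1 gives

$$|E_m|\ge\Phi_k(m-1). \tag{6}$$

**Step 4: A point that sees every pattern at arbitrarily small scales.** For $c\in\Sigma$ and $j\ge1$, consider the points $\theta\in K\cap W_0$ for which some $\theta'\in K$ satisfies

$$\operatorname{sgn}(\theta-\theta')=c,\qquad\|\theta-\theta'\|_\infty<1/j.$$

They form a relatively open subset of $K\cap W_0$. This subset is dense, by Step 1 applied to sets $W$ of diameter less than $1/j$. Since $K\cap W_0$ is nonempty and locally compact, Baire's theorem gives a point $\theta$ that belongs to all these subsets.

**Step 5: Choosing the apex.** Take $\delta_{n+1}>0$ with $\theta+[0,\delta_{n+1}]^n\subset V$. For $m=n,n-1,\dots,1$, use Step 4 to choose points $\theta^{m,c}\in K$, one for each $c\in\Sigma$, such that

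$$\operatorname{sgn}(\theta-\theta^{m,c})=c,\qquad\|\theta-\theta^{m,c}\|_\infty<\delta_{m+1},$$

and then choose $0<\delta_m<\min_{c,i}|\theta_i-\theta_i^{m,c}|$. In particular, $\delta_1<\dots<\delta_{n+1}$.

Put $x=\theta+(\delta_1,\dots,\delta_n)$. In the sum

$$x_i-\theta_i^{m,c}=(\theta_i-\theta_i^{m,c})+\delta_i,$$

the first term determines the sign if $i\le m$, and the second does if $i>m$. Therefore

$$\operatorname{sgn}(x-\theta^{m,c})=(c_1,\dots,c_m,+1,\dots,+1).$$

For each $m$, this gives $|E_m|$ patterns whose last negative entry is in position $m$. The point $\theta$ itself gives the pattern with no negative entry. By (6), the number of orthants that meet $K$ is at least

$$1+\sum_{m=1}^n\sum_{j=0}^k\binom{m-1}{j}=1+\sum_{j=0}^k\binom n{j+1}=\Phi_{k+1}(n).\qquad∎$$

## Appendix C. Proofs of Theorem III.2 and Corollary III.3

We first treat a fixed family of $2^n$ weights. Write $\mathbf 1=(+1,\dots,+1)$.

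**Lemma C.1.** *Let $k\ge0$, and let $F_c$, $c\in\{\pm1\}^n$, be nonnegative $C^k$ functions on a box $B$. Suppose that:*

1. *$F_c$ is nondecreasing in $x_i$ if $c_i=+1$, and nonincreasing in $x_i$ if $c_i=-1$.*
2. *$F_c+F_{c'}$ does not depend on $x_i$ when $c$ and $c'$ differ exactly in position $i$.*
3. *$\Delta_BF_{\mathbf 1}\ne0$.*

*Then at least $\Phi_{k+1}(n)$ of these functions are positive on a common nonempty open set.*

*Proof.* Let $V$ be the interior of $B$. By condition 2, $\Delta_{B'}F_c=\pm\Delta_{B'}F_{\mathbf 1}$ for every box $B'\subset B$. Hence the sets $K(F_c|_V)$ all equal one set $K$. It is nonempty by condition 3, continuity and (4).

Take $x$ from Theorem III.1, and suppose that $\operatorname{sgn}(x-\theta)=c$ with $\theta\in K$. If $F_c(x)=0$, then nonnegativity and condition 1 force $F_c=0$ on

$$\{y\in V:\operatorname{sgn}(x-y)=c\}.$$

This is a neighborhood of $\theta$, contradicting $\theta\in K$. Thus at least $\Phi_{k+1}(n)$ of the functions are positive at $x$, and hence near $x$. ∎

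The next lemma shows that smoothing the kinks of ReLU networks prevents the evaluation points from moving freely.

**Lemma C.2.** *Let $\lambda_t$, for $t$ in an open interval, be probability measures on $\mathbb R$, each supported on at most $q$ points. Suppose that $t\mapsto\int\psi\,d\lambda_t$ is $C^1$ for every continuous piecewise linear $\psi$. Then $\operatorname{supp}\lambda_t$ is constant on some open subinterval.*

*Proof.* Choose $t_0$ with the largest number of atoms. Surround these atoms by open intervals $J_1,\dots,J_s$ with disjoint closures. Testing against tent functions shows that each $J_l$ contains an atom of $\lambda_t$ for $t$ near $t_0$. By maximality, each contains exactly one, and there are no others. Denote its position by $z_l(t)$ and its weight by $w_l(t)>0$.

Any continuous piecewise linear function on $\overline{J_l}$ extends to one that vanishes on the other intervals. Hence $w_l(t)\psi(z_l(t))$ is $C^1$ for every such $\psi$. Taking $\psi=1$ shows that $w_l$ is $C^1$, so $\psi(z_l(t))$ is $C^1$ as well.

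Fix $t_1$ near $t_0$ and take $\psi(z)=|z-z_l(t_1)|$. The function $\psi(z_l(t))$ has a minimum at $t_1$, so $|z_l(t)-z_l(t_1)|=o(|t-t_1|)$. Therefore $z_l'=0$ near $t_0$. ∎

*Proof of Theorem III.2.* Let $Q\subset\Omega$ be an axis-parallel cube of side $s>4\eta$. For a box $B$, let $\Delta_B\mu$ be the alternating sum of the measures $\mu_v$ over the vertices $v$ of $B$.

**Step 1: A nonzero alternating sum.** For each vertex $v$ of $Q$, let $O_v=\{z:\|z-v\|_\infty<s/2\}$. These sets are disjoint. The function $z\mapsto\|z-v\|_\infty$ is a $1$-Lipschitz ReLU network, so (A2) and Markov's inequality give

$$\mu_v(O_v)\ge1-2\eta/s>1/2 .$$

Hence the matrix $(\mu_v(O_{v'}))_{v,v'}$ is strictly diagonally dominant, and the measures $\mu_v$ are linearly independent. In particular, $\Delta_Q\mu\ne0$. A piecewise linear bump at one of its atoms gives a ReLU network $g$ with $\Delta_QTg\ne0$.

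**Step 2: Reduction to a finite grid.** By (A3), the surrogate of a network $\psi(z_i)$ depends only on $x_i$. Hence the $i$th marginal of $\mu_x$ depends only on $x_i$. By (A1), these marginals satisfy the hypothesis of Lemma C.2.

Start with $B=Q$ and shrink its sides one at a time. For side $i$, let $\varphi(t)$ be the alternating sum of $Tg$ over the other sides of $B$, with $x_i=t$. This function is $C^1$ and takes different values at the two ends of side $i$. Therefore $\varphi'$ has a constant nonzero sign on some open subinterval. By Lemma C.2, that interval contains a nondegenerate compact interval on which the $i$th marginal has a constant support $Z_i$. Replacing side $i$ by this interval keeps $\Delta_BTg\ne0$.

After $n$ replacements, $\Delta_B\mu\ne0$. Moreover, since the measures are nonnegative, every $\mu_x$ with $x\in B$ is supported on the finite set $Z=Z_1\times\dots\times Z_n$.

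**Step 3: The weights.** Let $z^*$ be a maximal atom of $\Delta_B\mu$ in the coordinatewise order. Then $\Delta_B\mu$ gives nonzero mass to $\{z:z\ge z^*\}$.

Choose nondecreasing continuous piecewise linear functions $\psi_i^{+1}:[0,1]\to[0,1]$ that equal $1$ on $Z_i\cap[z_i^*,1]$ and $0$ on the rest of $Z_i$. Put

$$\psi_i^{-1}:=1-\psi_i^{+1},\qquad g_c(z)=\min_i\psi_i^{c_i}(z_i),\qquad F_c=Tg_c ,$$

where the superscripts are labels. The functions $g_c$ are ReLU networks, and on $Z$ they are the indicators of disjoint sets.

The $F_c$ are nonnegative and $C^k$. Condition 1 of Lemma C.1 follows from (A3), and condition 3 from the choice of $z^*$. If $c$ and $c'$ differ exactly in position $i$, then $g_c+g_{c'}$ agrees on $Z$ with $\min_{j\ne i}\psi_j^{c_j}(z_j)$, read as $1$ when $n=1$. This network ignores $z_i$, so (A3) gives condition 2 on $B$.

By Lemma C.1, on a nonempty open set of points $x$, the measure $\mu_x$ gives positive mass to at least $\Phi_{k+1}(n)$ disjoint subsets of $Z$. ∎

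*Proof of Corollary III.3.* The rule $T_{k,1}$ attains the bound. Conversely, put $F_c=w_{(c+\mathbf 1)/2}$ for any rule in the statement. The indicator of a vertex is monotonic in every input, and the indicator of an edge ignores the direction of that edge. This gives conditions 1 and 2 of Lemma C.1. Interpolation gives $\Delta_\Omega F_{\mathbf 1}=1$, which is condition 3. ∎

## Appendix D. Proof of Proposition IV.1

We follow the constants in Appendix A. For the density in (2), we have $\|p\|_\infty=8/\pi$ and $\|\nabla p\|_\infty=32/\pi$. Moreover, $|\Delta^t_{\{r\}}\gamma|\le hM_r$, and $|\Delta^t_{\{r,j\}}\gamma|\le2hM_r$ for $j\neq r$.

The set of $u\in D$ that contribute to the first difference has area at most $t$. For the second difference, its area is at most $t^2/|\sin(\pi(r-j)/n)|$. Consequently,

$$|\partial_r\Gamma_{\partial_{a_r}p}|\le\frac{32}{\pi}hM_r,\qquad|\partial_j\partial_r\Gamma_p|\le\frac{16\,hM_r}{\pi\,|\sin(\pi(r-j)/n)|}\quad(j\ne r).$$

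Applying $\partial_r$ to (3) with $w=a_r$ gives

$$|\partial_r^2\Gamma_p|\le\frac{32}{\pi}hM_r+\sum_{j\ne r}|\partial_j\partial_r\Gamma_p| .$$

Since $\sin(\pi l/n)\ge2l/n$ for $1\le l\le n/2$, we have $\sum_{l=1}^{n-1}1/\sin(\pi l/n)\le n\sum_{l\le n/2}1/l$. Therefore

$$\|\nabla\partial_r\Gamma_p\|\le\sum_j|\partial_j\partial_r\Gamma_p|\le\frac{32}{\pi}hM_r\Big(1+n\sum_{l\le n/2}\frac1l\Big)\le11\,hM_r\,n(1+\ln n).$$

The substitution $s=x/h$ multiplies second derivatives by $h^{-2}$, which gives the stated bound. ∎
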